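# Counting the groups of SLOPE beyond the rank bound under Gaussian noise

Claude

*Autonomous unpublished manuscript*

The Sorted ℓ₁ Penalized Estimator (SLOPE) builds index clones in which many assets share one weight. Kremer *et al.* (2022) bound the number of such groups by the rank of the return matrix, which is no restriction when that matrix has full column rank. We replace the rank by the number of factors. Suppose that every asset lies within distance γ of a k-dimensional space, that the tuning sequence is positive and strictly decreasing, and that the benchmark contains Gaussian noise. Then the expected number of groups is at most k, plus the number of equality constraints, plus a term proportional to γ² and a square-root remainder, both of which scale with the size of the weights. The coefficient of the γ² term is optimal, and examples attain the order of the remainder. Setting γ = 0 returns the rank bound.

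*Keywords*: Index tracking; Factor models; Degrees of freedom; SLOPE

## 1. Introduction

An investor who replicates an index would like a portfolio described by few numbers. Penalized regression is a standard way to obtain one (see e.g. Brodie *et al.* 2009). The LASSO of Tibshirani (1996) sets weights to zero. SLOPE (Bogdan *et al.* 2015), like its predecessor OSCAR (Bondell and Reich 2008), also makes weights equal in absolute value. The size of a SLOPE clone is therefore its number of groups, that is, of distinct non-zero absolute weights.

Kremer *et al.* (2022, theorem 2.1) prove that a unique SLOPE solution has no more groups than the rank of the return matrix. Schneider and Tardivel (2022) characterize uniqueness and the attainable group patterns, and obtain the same bound. The representer theorem of Boyer *et al.* (2019) gives bounds of this type for general convex penalties. However, idiosyncratic returns of any size typically give the return matrix full rank. With full column rank, every weight vector is the solution for some benchmark, so no better bound holds for all benchmarks.

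Other work addresses related questions. Figueiredo and Nowak (2014) show that nearly identical assets are grouped. Bogdan *et al.* (2022) and Hejný *et al.* (2024) study the recovery of a given pattern. Minami (2020) shows that the number of groups is an unbiased estimate of the degrees of freedom. For the LASSO, Bellec and Zhang (2021) bound the variance of the corresponding count. To our knowledge, none of these works bounds the number of groups through the gaps of the tuning sequence for an arbitrary return matrix.

We extend this literature in two ways. First, theorem 2.1 gives such a bound in expectation, for positive, strictly decreasing tuning sequences and Gaussian benchmark noise. It needs no sparsity, eigenvalue or irrepresentability condition, and it allows budget and long-only constraints. Second, theorem 2.2 shows that both terms of the bound are needed and that the leading constant is optimal. It also shows that the LASSO can have many more groups.

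Several ideas are borrowed. Bounding a number of pieces through Stein's identity goes back to Meyer and Woodroofe (2000). The largest distance from a column to a subspace was used for LASSO prediction by Dalalyan *et al.* (2017). Projecting a Gaussian vector onto a symmetric convex set of not too small measure is a device of Rothvoss (2017). The new step is lemma A.4: after a small correction, Gaussian noise pushes a SLOPE subgradient out of the dual ball only to second order, up to a controlled remainder.

Section 2 states the results, section 3 applies them to factor models, and section 4 concludes. The proofs are in the appendices.

## 2. Sparse index tracking models

Let $R$ be the $T\times K$ matrix of asset returns, with columns $R_i$. The benchmark returns are
$$Y=\mu+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_T),\quad \sigma>0, \tag{1}$$
where $\mu\in\mathbb R^T$ is arbitrary. Random $R$ and $\mu$ that are independent of $\varepsilon$ are covered by conditioning.

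For $\lambda_1\ge\dots\ge\lambda_K\ge0$ with $\lambda_1>0$, put $\rho_\lambda(w)=\sum_j\lambda_j|w|_{(j)}$, where $|w|_{(1)}\ge\dots\ge|w|_{(K)}$. The clone is
$$\hat w\in\arg\min_{w\in\mathcal W}\ \tfrac12\|Y-Rw\|_2^2+\rho_\lambda(w). \tag{2}$$
The non-empty set $\mathcal W$ is defined by $c\ge0$ linear equalities and any number of constraints $w_i\ge0$. The rank bound of Kremer *et al.* (2022) concerns $\mathcal W=\mathbb R^K$. We call $\mathcal W=\{w\ge0:\sum_iw_i=1\}$ the *long-only* case. There $c=1$ and $\|\hat w\|_1=1$.

Let $m$ be the number of groups of $\hat w$. If (2) has several solutions, $\hat w$ is one with the fewest groups, chosen measurably. Such choices exist because the problem is semialgebraic.

Finally, let $V\subseteq\mathbb R^T$ be any subspace not depending on $\varepsilon$, and put
$$k=\dim V,\qquad \gamma=\max_i\operatorname{dist}(R_i,V). \tag{3}$$
If $V$ is spanned by factor returns, then $\gamma$ is the size of the largest idiosyncratic component.

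### 2.1. *Least absolute shrinkage and selection operator*

In the long-only case, Stein's identity (lemma A.1) and the standard bound on a Gaussian maximum give, for every $\lambda$,
$$\mathbb E(m-k-1)_+\le\frac\gamma\sigma\sqrt{2\log K}. \tag{4}$$
For constant $\lambda$, that is, for the LASSO, this order is attained (theorem 2.2(c)). An improvement must therefore use the gaps of $\lambda$.

### 2.2. *Sorted ℓ₁ penalized estimator*

We describe the gaps by a second sequence $\nu_1\ge\dots\ge\nu_K\ge0$ such that
$$\lambda_j-\lambda_{j+1}\ \ge\ \frac1{\nu_1+\dots+\nu_j},\qquad j=1,\dots,K,\quad\lambda_{K+1}:=0. \tag{5}$$
Every positive, strictly decreasing $\lambda$ admits such a $\nu$. Gaps of at least $\kappa/j$ allow $\rho_\nu(w)=\|w\|_1/\kappa$. Gaps of at least $\delta$ allow $\rho_\nu(w)=\|w\|_\infty/\delta$.

**Theorem 2.1** *Assume (1) and (5). For all $R$, $\mu$, $V$ and $\eta\in(0,1]$,*
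$$\mathbb E(m-k-c)_+\ \le\ (1+\eta)\,\gamma^2\,\mathbb E\rho_\nu(\hat w)+C_\eta\sqrt{\Big(\frac\gamma\sigma+\gamma^2\nu_1\Big)\,\mathbb E\|\hat w\|_1\,\log_2(2K)}, \tag{6}$$
*where $C_\eta=60\sqrt{\eta^{-1}\log(40/\eta)}$.*

In the long-only case $\rho_\nu(\hat w)\le\nu_1$, so the bound is explicit. It is of smaller order than (4) when $\gamma/\sigma\to\infty$ and $\gamma\sigma\nu_1=o(\sqrt{\log K})$.

**Remark 2.1** Let $V$ be the column space of $R$. Then $\gamma=0$, and (6) gives $m\le\operatorname{rank}R+c$ for almost every $Y$. This extends to every $Y$, because solutions are locally bounded, limits of solutions are solutions, and the vectors with at most a given number of groups form a closed set. Thus, for positive, strictly decreasing $\lambda$, theorem 2.1 contains the rank bound.

**Remark 2.2** Write $w=\sum_jd_j\chi_j$, where $d_j=|w|_{(j)}-|w|_{(j+1)}$, $|w|_{(K+1)}=0$, and $\chi_j$ is the signed indicator of the $j$ largest positions. On the right of (6), $\hat w$ may be replaced by the sum of only those layers $d_j\chi_j$ for which $R\chi_j\notin V$. Hence a large jump in the weights at a fixed set of assets costs only one more dimension of $V$.

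The next theorem gives the lower bounds. Let $\tau_n\sim\sqrt{2\log n}$ be the expected maximum of $n$ independent standard normal variables.

**Theorem 2.2** *Fix $k\ge0$ and consider the long-only case of (1)–(3).*

*(a) There is a sequence of instances satisfying (5) along which*
$$\mathbb E(m-k-1)_+\ge(1-o(1))\,\gamma^2\,\mathbb E\rho_\nu(\hat w),$$
*while the square root in (6) is $o(\gamma^2\mathbb E\rho_\nu(\hat w))$.*

*(b) Let $r\ge2$ and $J\ge\log_2(2r+2k)$ be integers, $K=k+r(2^J-1)$ and $\gamma/\sigma=8r^2J$. For every positive, strictly decreasing $\lambda$ there is an instance with*
$$\mathbb E(m-k-1)_+\ge\tfrac19\sqrt{(\gamma/\sigma)\log_2(2K)}.$$

*(c) Let $N,n\ge2$ be integers, $K=k+Nn$ and $\gamma/\sigma=N$. For constant $\lambda$ there is an instance with $\mathbb E(m-k-1)_+\ge(\gamma/\sigma)(\tau_n-1)$.*

By (a), the factor $1+\eta$ cannot be replaced by a constant below one, whatever constant multiplies the root. In (b), scaling up $\lambda$ makes $\nu$ arbitrarily small, so the remainder is needed, including its logarithm.

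## 3. Factor model analysis

Kremer *et al.* (2022) simulate returns from a hidden factor model $R=FB+E$ with $S$ factors, and normalize the columns. Let $V$ be the span of the factor returns. Then $k\le S$, and $\gamma^2$ is the largest share of an asset's sum of squares that the factors leave unexplained. Theorem 2.1 requires nothing of the loadings or of the distribution of $E$, provided the returns are independent of $\varepsilon$. For the tuning sequence used in that paper, it takes the following form.

**Corollary 3.1** *Let $\lambda_j=\alpha\Phi^{-1}(1-jq/2K)$, where $\Phi$ is the standard normal distribution function, $\alpha>0$ and $0<q\le1/2$. Then (5) holds with $\nu_1=2(\alpha+\lambda_1)/\alpha^2$ and $\nu_j=\lambda_j/\alpha^2$ for $j\ge2$. In particular, under (1), in the long-only case and for $\eta\in(0,1]$,*
$$\mathbb E\,m\le k+1+(1+\eta)\gamma^2\bar\nu+C_\eta\sqrt{(\gamma/\sigma+\gamma^2\bar\nu)\log_2(2K)},\qquad\bar\nu=\frac{2+2\sqrt{2\log(2K/q)}}\alpha .$$

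For example, fix $q$, let $K=n^3$, let $\alpha=\sigma=1/K$ equal the average weight, and let $\gamma=K^{-1/3}$. Then
$$\mathbb E\,m\le S+O\big(K^{1/3}\sqrt{\log K}\big),$$
uniformly over the loadings and over $\mu$.

For comparison, take the one-factor market $R_i=\sqrt{1-\gamma^2}\,e_0+\gamma e_i$ with $\mu=0$. Its rank is $K$. The common factor only adds a constant to the long-only objective, so the proof of theorem 2.2(c) applies. It shows that the LASSO has on average at least a constant times $K^{2/3}\sqrt{\log K}$ groups.

## 4. Conclusion

Under Gaussian benchmark noise and a positive, strictly decreasing tuning sequence, the rank in the group bound can be replaced by the number of factors, at an explicit price. The leading part of that price is the idiosyncratic variance times a norm of the weights determined by the gaps of $\lambda$.

The result bounds an expectation. The constant $C_\eta$ has not been optimized, and it is too large for numerical use on universes of a few hundred assets. Smaller constants and noise without a Gaussian component are left open.

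## References

Bellec, P.C. and Zhang, C.-H., Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Stat.*, 2021, **49**, 1864–1903.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E.J., SLOPE – Adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015, **9**, 1103–1140.

Bogdan, M., Dupuis, X., Graczyk, P., Kołodziejek, B., Skalski, T., Tardivel, P. and Wilczyński, M., Pattern recovery by SLOPE. arXiv:2203.12086, 2022.

Bondell, H. and Reich, B., Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, 2008, **64**, 115–123.

Boyer, C., Chambolle, A., De Castro, Y., Duval, V., de Gournay, F. and Weiss, P., On representer theorems and convex regularization. *SIAM J. Optim.*, 2019, **29**, 1260–1281.

Brodie, J., Daubechies, I., De Mol, C., Giannone, D. and Loris, I., Sparse and stable Markowitz portfolios. *Proc. Nat. Acad. Sci.*, 2009, **106**, 12267–12272.

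Dalalyan, A.S., Hebiri, M. and Lederer, J., On the prediction performance of the Lasso. *Bernoulli*, 2017, **23**, 552–581.

Ehrhard, A., Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983, **53**, 281–301.

Figueiredo, M. and Nowak, R., Sparse estimation with strongly correlated variables using ordered weighted ℓ₁ regularization. arXiv:1409.4005, 2014.

Hejný, I., Wallin, J., Bogdan, M. and Kos, M., Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677, 2024.

Kremer, P.J., Brzyski, D., Bogdan, M. and Paterlini, S., Sparse index clones via the sorted ℓ₁-Norm. *Quant. Finance*, 2022, **22**, 349–366.

Kwapień, S., A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, pp. 271–272, 1994 (Birkhäuser).

Meyer, M. and Woodroofe, M., On the degrees of freedom in shape-restricted regression. *Ann. Stat.*, 2000, **28**, 1083–1104.

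Minami, K., Degrees of freedom in submodular regularization: A computational perspective of Stein's unbiased risk estimate. *J. Multivar. Anal.*, 2020, **175**, 104546.

Rothvoss, T., Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 2017, **46**, 224–234.

Royen, T., A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014, **48**, 139–145.

Schneider, U. and Tardivel, P., The geometry of uniqueness, sparsity and clustering in penalized estimation. *J. Mach. Learn. Res.*, 2022, **23**(331), 1–36.

Stein, C.M., Estimation of the mean of a multivariate normal distribution. *Ann. Stat.*, 1981, **9**, 1135–1151.

Talagrand, M., Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996, **6**, 587–600.

Tibshirani, R., Regression shrinkage and selection via the LASSO. *J. R. Stat. Soc. B*, 1996, **58**, 267–288.

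# Appendices

## Appendix 1. Auxiliary results

Throughout, $\|\cdot\|$ is the Euclidean norm, $g\sim N(0,1)$ has density $\phi$, and $\mathbb P(C)$ means $\mathbb P(\varepsilon\in C)$. We use four published results.

- **Stein (1981).** If $f:\mathbb R^T\to\mathbb R^T$ is Lipschitz, then $\mathbb E\langle\varepsilon,f(\varepsilon)\rangle=\mathbb E\operatorname{div}f(\varepsilon)$.
- **Ehrhard (1983).** For convex sets $C,C'$ of positive measure and $0<\theta<1$,
$$\Phi^{-1}\big(\mathbb P(\theta C+(1-\theta)C')\big)\ge\theta\,\Phi^{-1}(\mathbb P(C))+(1-\theta)\,\Phi^{-1}(\mathbb P(C')).$$
- **Royen (2014).** For closed convex sets symmetric about the origin, $\mathbb P(C\cap C')\ge\mathbb P(C)\,\mathbb P(C')$.
- **Talagrand (1996).** The squared quadratic transport distance of a law from $N(0,I_T)$ is at most twice its relative entropy. For the Gaussian law conditioned on a closed set $C$, this gives $\mathbb E\operatorname{dist}(\varepsilon,C)^2\le2\log(1/\mathbb P(C))$.

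### A.1. *Groups and degrees of freedom*

Let $\mathcal P$ be the convex hull of the vectors $\Pi\lambda$, where $\Pi$ runs over the signed permutation matrices. Then $\rho_\lambda(w)=\max_{v\in\mathcal P}\langle v,w\rangle$. A vector $w\in\mathcal W$ solves (2) exactly when $R^\top(Y-Rw)-v$ is in the normal cone of $\mathcal W$ at $w$, for some $v\in\mathcal P$ with $\langle v,w\rangle=\rho_\lambda(w)$.

For two such triples $(Y,w,v)$ and $(Y^*,w^*,v^*)$, monotonicity of the normal cone gives
$$[\rho_\lambda(w^*)-\langle v,w^*\rangle]+[\rho_\lambda(w)-\langle v^*,w\rangle]+\|R(w^*-w)\|^2\le\langle Y^*-Y,R(w^*-w)\rangle. \tag{A1}$$
Both brackets are non-negative, so the map $Y\mapsto R\hat w$ is monotone and 1-Lipschitz. Its Jacobian $H$ exists almost everywhere and satisfies $\langle x,Hx\rangle\ge0$. Comparison with a fixed feasible point shows that $\|\hat w\|_1=O(1+\|Y\|^2)$, so all expectations below are finite.

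Let $Q$ be the orthogonal projection onto $V^\perp$, and put $G=QR$. The columns of $G$ have norm at most $\gamma$. The first lemma is a projected form of the usual degrees-of-freedom argument (cf. Minami 2020), and does not use (5).

**Lemma A.1** $\ \mathbb E(m-k-c)_+\le\Delta:=\sigma^{-1}\mathbb E\langle\varepsilon,G\hat w\rangle$.

*Proof* By Stein's identity, $\Delta=\mathbb E\operatorname{tr}(QH)$. Fix $Y$ at which $H$ exists. Let $O$ be the relatively open $m$-dimensional cone of vectors with the same signs, groups and order of groups as $\hat w$. Let $U$ consist of the directions in the span of $O$ that preserve the equality constraints. Then $\dim U\ge m-c$.

The set $\overline O\cap(\hat w+U)$ is feasible, has $\hat w$ in its relative interior, and $\rho_\lambda$ is affine on it. The vector $R^\top(Y-R\hat w)$ is a subgradient at $\hat w$ of $\rho_\lambda$ restricted to $\mathcal W$, and hence a subgradient at every point of this set. So $\hat w+y$ solves (2) for the benchmark $Y+Ry$ whenever $y\in U$ and $\hat w+y\in\overline O$. It follows that $H$ is the identity on $RU$.

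Moreover, $R$ is injective on $U$. Otherwise, since $\overline O$ contains no line, moving along a null direction to the relative boundary of $O$ would give a solution for $Y$ with fewer groups.

Thus $\dim(RU\cap V^\perp)\ge m-c-k$. Extend an orthonormal basis of this intersection to one of $V^\perp$. Summing $\langle x,Hx\rangle$ over the basis gives $\operatorname{tr}(QH)\ge(m-k-c)_+$. ∎

### A.2. *Convex functions of Gaussian noise*

The next lemma refines the observation of Kwapień (1994) that the median of a convex function of a Gaussian vector is at most its mean.

**Lemma A.2** *Let $z:\mathbb R^T\to[0,\infty)$ be convex with $\mathbb Ez(\varepsilon)\le B$, and let $0<\beta\le1$. Then $\max\{z(\varepsilon),z(-\varepsilon)\}\le(1+\beta)B$ with probability at least $\beta/6$.*

*Proof* Let $\psi(y)$ be the lower $\Phi(y)$-quantile of $z(\varepsilon)$. Then $\psi$ is non-negative and non-decreasing, and $\psi(g)$ has the law of $z(\varepsilon)$. Ehrhard's inequality, applied to sublevel sets of $z$, shows that $\psi$ is convex.

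Let $p\ge0$ be a subgradient of $\psi$ at $y_0=\beta/4$. Then $B\ge\psi(y_0)-py_0$. Also $\psi(g)\ge p(g-y_0)_+$, so
$$B\ge p\,(\phi(0)-y_0/2)\ge p/4.$$
Together these give $\psi(y_0)\le(1+\beta)B$. By a union bound, the probability in question is at least $2\Phi(\beta/4)-1\ge\beta\phi(1/4)/2\ge\beta/6$. ∎

### A.3. *Noise added to a subgradient*

Assume (5). Put $\Lambda_j=\sum_{i\le j}\lambda_i$, $\omega_j=\sum_{i\le j}\nu_i$ and $L=\nu_1$. Let $F_j(y)=\sum_{i\le j}|y|_{(i)}$. In this subsection $s>0$ and $9Ls\le\beta\le1$.

**Lemma A.3** *For $1\le a\le b\le K$ there is a convex function $Z:\mathbb R^K\to[0,\infty)$ such that*
$$F_j(\lambda+\zeta)\le\Lambda_j+\sum_{i\le a}\zeta_i+Z(\zeta)\qquad(a\le j\le b,\ \zeta\in\mathbb R^K). \tag{A2}$$
*If each $\zeta_i$ is a centered Gaussian variable of variance at most $s^2$, then*
$$\mathbb EZ(\zeta)\le\tfrac12e^\beta s^2\omega_a+\tfrac35(b-a)s. \tag{A3}$$

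*Proof* Extend $y\in\mathbb R^K$ to $\tilde y=(y_1,\dots,y_K,-y_K,\dots,-y_1)$. Put $\delta_i=\tilde\lambda_i-\tilde\lambda_{i+1}$ and $\omega=\omega_b\ge L$. By (5), $\delta_i\ge1/\omega_{\min(i,K)}$. Hence
$$\delta_i\ge1/\omega\quad(i\le b),\qquad\delta_{b+l}\ge1/(\omega+Ll)\quad(l\ge1).$$

Define $h(y)=\int_0^y(\omega+3Lt)^{-1}dt$. We claim that $h(l)-h(l-1)\le1/(\omega+Ll)$ for integers $l\ge1$. For $l\ge2$ this holds because $3(l-1)\ge l$. For $l=1$, the Cauchy–Schwarz inequality and $L\le\omega$ give
$$h(1)\le(\omega(\omega+3L))^{-1/2}\le1/(\omega+L).$$

Fix $j\in[a,b]$ and $x\in[0,1]$, and set $\theta=\lambda_j-x\delta_j$. The claim and $h'\le1/\omega$ yield
$$\lambda_i-\theta\ge h(a-i+x)\quad(i\le a),\qquad\theta-\tilde\lambda_i\ge h(i-b-x)\quad(i>b).$$
Since $F_j(y)\le j\theta+\sum_{i\le2K}(\tilde y_i-\theta)_+$, we have
$$F_j(\lambda+\zeta)\le\Lambda_j+\sum_{i\le j}\big[\zeta_i+(\theta-\lambda_i-\zeta_i)_+\big]+\sum_{i=j+1}^{2K}(\tilde\lambda_i+\tilde\zeta_i-\theta)_+.$$
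An index $a<i\le b$ contributes at most $(\zeta_i)_+$ to these sums. Integrating over $x$ proves (A2) with
$$Z(\zeta)=\sum_{a<i\le b}(\zeta_i)_++\sum_{i\le a}\int_{a-i}^{a-i+1}(-\zeta_i-h(y))_+\,dy+\sum_{i=b+1}^{2K}\int_{i-b-1}^{i-b}(\tilde\zeta_i-h(y))_+\,dy.$$

The first sum has mean at most $\phi(0)(b-a)s$. Put $p=3Ls\le1/3$. The other two sums together have mean at most
$$2\int_0^\infty\mathbb E(sg-h(y))_+\,dy=2\omega\int_0^\infty\mathbb E(sg-t)_+\,e^{3Lt}dt\le\omega s^2\,\mathbb E[g_+^2e^{pg}].$$
Furthermore,
$$\mathbb E[g_+^2e^{pg}]=e^{p^2/2}\,\mathbb E(g+p)_+^2\le\tfrac12e^{p^2/2}(1+\sqrt2p)^2\le\tfrac12e^{3p}\le\tfrac12e^\beta.$$
Finally, $\omega\le\omega_a+L(b-a)$ and $\phi(0)+e/18<3/5$, which gives (A3). ∎

**Lemma A.4** *Let $D$ be a $T\times K$ matrix whose columns have norm at most $s$. Let $v\in\mathcal P$ and $\xi>0$. There is a continuous odd map $u:\mathbb R^T\to\mathbb R^T$ with*
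$$\mathbb E\|u(\varepsilon)\|^2\le2\xi^{-1}\log(10/\beta)\log_2(2K) \tag{A4}$$
*such that, for all $x\in\mathbb R^T$ and $w\in\mathbb R^K$,*
$$\langle v+D^\top(x-u(x)),w\rangle\le\rho_\lambda(w)+\tfrac12e^{2\beta}s^2\rho_\nu(w)+6\xi s\|w\|_1. \tag{A5}$$

*Proof* With $d_j$ as in remark 2.2, $\langle y,w\rangle\le\sum_jd_jF_j(y)$. So (A5) follows once
$$F_j\big(v+D^\top(x-u(x))\big)\le\Lambda_j+\tfrac12e^{2\beta}s^2\omega_j+6\xi sj\qquad(j\le K). \tag{A6}$$

Put $\xi_0=\min(\xi,1)$. Starting from $a=1$, divide $\{1,\dots,K\}$ into consecutive cells $I=\{a,\dots,b\}$ with $b=\min(K,\lfloor(1+\xi_0)a\rfloor)$. Their number $N$ satisfies $(1+\xi_0)^{N-1}\le K$, so $N\le\log_2(2K)/\xi_0$.

Write $v=\sum_\Pi p_\Pi\Pi\lambda$ as a convex combination. With $Z_I$ from lemma A.3, define
$$\ell_I(x)=\sum_\Pi p_\Pi\sum_{i\le a}(\Pi^\top D^\top x)_i,\qquad z_I(x)=\sum_\Pi p_\Pi Z_I(\Pi^\top D^\top x).$$
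Here $\ell_I$ is linear, and $z_I$ is convex and non-negative. Since $F_j$ is convex and invariant under signed permutations,
$$F_j(v+D^\top x)\le\Lambda_j+\ell_I(x)+z_I(x)\qquad(j\in I). \tag{A7}$$
For any orthogonal projection $P$, the entries of $\Pi^\top D^\top P\varepsilon$ have variance at most $s^2$. Therefore
$$\mathbb Ez_I(P\varepsilon)\le B_I:=\tfrac12e^\beta s^2\omega_a+\tfrac35\xi_0as.$$

*Case $\xi\le1$.* Let $P$ project onto $\bigcap_I\ker\ell_I$, which has codimension at most $N$. Let $C$ be the set of $x$ such that $z_I(Px)$ and $z_I(-Px)$ are both at most $(1+\beta)B_I$ for every $I$. This is an intersection of $N$ closed symmetric convex sets. Lemma A.2 and Royen's inequality give $\mathbb P(C)\ge(\beta/6)^N$.

The nearest-point map $\pi$ onto $C$ is continuous and odd. Put $u(x)=x-P\pi(x)$. Then
$$\|u(x)\|^2\le\|x-Px\|^2+\operatorname{dist}(x,C)^2,$$
and Talagrand's inequality gives
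$$\mathbb E\|u(\varepsilon)\|^2\le N+2N\log(6/\beta)\le2N\log(10/\beta).$$
At the point $x-u(x)=P\pi(x)$ we have $\ell_I=0$ and $z_I\le(1+\beta)B_I$. So (A7) implies (A6).

*Case $\xi>1$.* Since $\omega_a\le La$, we have $B_I\le as$. Also $\mathbb E|\ell_I(\varepsilon)|\le as$. By Markov's inequality, each closed symmetric convex set
$$\{x:\ |\ell_I(x)|+z_I(x)+z_I(-x)\le6\xi as\}$$
has probability at least $1-1/(2\xi)\ge e^{-1/\xi}$. Let $\pi$ be the nearest-point map onto their intersection, and put $u(x)=x-\pi(x)$. The inequalities of Royen and Talagrand give $\mathbb E\|u(\varepsilon)\|^2\le2N/\xi$, and (A7) again implies (A6). ∎

## Appendix 2. Proof of theorems

### A.4. *Proof of theorem 2.1*

By lemma A.1 it suffices to bound $\Delta$. If $\gamma=0$ then $\Delta=0$, so assume $\gamma>0$. Set
$$\beta=\eta/4,\qquad t=\frac\beta{1/\sigma+9\gamma\nu_1},\qquad s=t\gamma,\qquad\vartheta=\arctan(t/\sigma).$$
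Then $9\nu_1s\le\beta$ and $t/\sigma\le\beta$.

Let $\varepsilon'$ be an independent copy of $\varepsilon$, and define
$$\varepsilon^*=(I_T-Q)\varepsilon+Q(\varepsilon\cos\vartheta+\varepsilon'\sin\vartheta),\qquad Y^*=\mu+\sigma\varepsilon^*.$$
Let $(w,v)$ and $(w^*,v^*)$ be the solution and its subgradient at $Y$ and at $Y^*$, selected by the same measurable rule. The pair $(Y,Y^*)$ is exchangeable. Also $\mathbb E[Q\varepsilon\mid\varepsilon^*]=Q\varepsilon^*\cos\vartheta$ and $\mathbb E[Q\varepsilon'\mid\varepsilon^*]=Q\varepsilon^*\sin\vartheta$. Hence
$$\mathbb E\langle\varepsilon',Gw^*\rangle=\sigma\Delta\sin\vartheta,\qquad\mathbb E\langle Y^*-Y,Rw^*\rangle=\sigma^2\Delta(1-\cos\vartheta). \tag{A8}$$
Taking expectations in (A1) and using exchangeability, we obtain
$$\mathbb E\Big[\rho_\lambda(w^*)-\langle v,w^*\rangle+\tfrac12\|G(w^*-w)\|^2\Big]\le\sigma^2\Delta(1-\cos\vartheta). \tag{A9}$$

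Now condition on $\varepsilon$, which fixes $w$ and $v$. Apply lemma A.4 with $D=tG$ and $x=\varepsilon'$ to the vector $w^*$. Writing $u=u(\varepsilon')$, we get
$$t\langle\varepsilon',Gw^*\rangle\le\rho_\lambda(w^*)-\langle v,w^*\rangle+\tfrac12e^{2\beta}s^2\rho_\nu(w^*)+6\xi s\|w^*\|_1+t\langle u,Gw^*\rangle. \tag{A10}$$
The last term satisfies
$$t\langle u,Gw^*\rangle\le t\langle u,Gw\rangle+\tfrac12\|G(w^*-w)\|^2+\tfrac12t^2\|u\|^2.$$
Because $u$ is odd, $\langle u,Gw\rangle$ has conditional mean zero. Average over $\varepsilon'$ using (A4), which removes $u$ from the inequality. Then average over $\varepsilon$ using (A8) and (A9). With $M=\mathbb E\|\hat w\|_1$, the result is
$$\sigma\Delta\,(t\sin\vartheta+\sigma\cos\vartheta-\sigma)\le\tfrac12e^{2\beta}t^2\gamma^2\,\mathbb E\rho_\nu(\hat w)+6\xi t\gamma M+\frac{t^2}\xi\log(10/\beta)\log_2(2K).$$

The left side equals $t^2\Delta/(1+\sqrt{1+t^2/\sigma^2})$, which is at least $t^2\Delta/(2+\beta^2/2)$. Taking the infimum over $\xi>0$ gives
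$$\Delta\le\Big(1+\frac{\beta^2}4\Big)\Big[e^{2\beta}\gamma^2\,\mathbb E\rho_\nu(\hat w)+2\sqrt{24(\gamma/t)M\log(10/\beta)\log_2(2K)}\Big].$$
Inequality (6) follows from
$$\Big(1+\frac{\beta^2}4\Big)e^{2\beta}\le2^\eta\le1+\eta,\qquad\frac\gamma t\le\frac{36}\eta\Big(\frac\gamma\sigma+\gamma^2\nu_1\Big),\qquad\frac{65}{64}\cdot2\sqrt{864}<60.$$

For remark 2.2, apply (A5) to $w^*$ with the layers satisfying $R\chi_j\in V$ removed. The removal leaves $Gw^*$ unchanged. It cannot increase $\rho_\lambda(w^*)-\langle v,w^*\rangle=\sum_jd_j(\Lambda_j-\langle v,\chi_j\rangle)$, whose terms are non-negative. So (A10) holds with the reduced vector inside $\rho_\nu$ and $\|\cdot\|_1$, and the rest is unchanged. ∎

### A.5. *Proof of theorem 2.2*

*Reduction to $k=0$.* Take an instance with $V=\{0\}$ and a unique solution, having $m_0$ groups. Add $k$ observations with means $l\sqrt\Gamma$ and $k$ assets with columns $\Gamma e_{T+l}$, for $l=1,\dots,k$. The old assets have zero returns at the new observations. Append $k$ entries to $\lambda$, and let $V$ be the span of the new coordinates. This leaves $\gamma$ unchanged.

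Fix the noise and let $\Gamma\to\infty$. Give the new assets the weights $Y_{T+l}/\Gamma$, and rescale the old solution to meet the budget. For large $\Gamma$ this point is feasible, and its objective tends to the old optimum.

The optimal residual is therefore bounded, so the new optimal weights are $l\Gamma^{-1/2}+O(1/\Gamma)$. They are eventually positive and distinct, and they tend to zero. By compactness and uniqueness, the remaining weights converge to the old solution. Hence $m\ge m_0+k$ eventually, and Fatou's lemma gives
$$\liminf_{\Gamma\to\infty}\mathbb E(m-k-1)_+\ge\mathbb E(m_0-1).$$
It thus suffices to treat $k=0$, with a little room in each bound.

*Part (c).* Take $R=\gamma I_K$, $\mu=0$, $K=Nn$ and $\gamma/\sigma=N$. For any $\lambda$, the unique solution maximizes
$$\langle\varepsilon,w\rangle-\frac{\rho_\lambda(w)}{\gamma\sigma}-\frac N2\|w\|^2 \tag{A11}$$
over the simplex.

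On the set of $Y$ where $\hat w$ has given groups, $R\hat w$ lies in a fixed affine space of dimension $m-1$. A Lipschitz function has zero derivative almost everywhere on a level set, so $\operatorname{rank}H\le m-1$ almost everywhere. As $H$ is a contraction, Stein's identity gives
$$\mathbb E(m-1)\ge\mathbb E\operatorname{tr}H=NX,\qquad X:=\mathbb E\langle\varepsilon,\hat w\rangle.$$

Split the assets into $N$ blocks of size $n$. Let $w^\circ$ put weight $1/N$ on the largest $\varepsilon_i$ in each block. Then $\mathbb E\langle\varepsilon,w^\circ\rangle=\tau_n$ and $N\|w^\circ\|^2=1$. For constant $\lambda$ the penalty is constant on the simplex, so (A11) gives $X\ge\tau_n-1/2$. This proves (c).

*Part (a).* Keep this design, with $N\ge n\to\infty$. Write $\tau=\tau_n$ and $\kappa=\gamma\sigma/\tau$, and take $\lambda_j=\kappa\sum_{l=j}^K1/l$. Then (5) holds with $\nu_j=1/\kappa$, and $\gamma^2\rho_\nu(\hat w)=N\tau$. The square root in (6) is $o(N\tau)$.

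When $k$ assets are added, we use the same formula for $\lambda$ with the larger $K$. This shifts the old entries by a constant, which has no effect on the simplex.

The equally weighted portfolio on $i$ assets has
$$\rho_\lambda/\kappa=1+\sum_{l=i+1}^K1/l\ \in\ [\log(K/i),\,1+\log(K/i)].$$
Put $A=\mathbb E\rho_\lambda(\hat w)/\kappa$. Comparison with $w^\circ$ in (A11) gives
$$X-A/\tau\ge\tau-(1+\log n)/\tau-1/2. \tag{A12}$$

Every $w$ in the simplex is a convex combination of nested equally weighted portfolios, and $\rho_\lambda$ is linear on such combinations. Jensen's inequality for each of these portfolios shows that, for every real $x$,
$$x\langle\varepsilon,w\rangle-\rho_\lambda(w)/\kappa\le\log\Big(\frac1K\sum_ie^{x\varepsilon_i}\Big).$$
The right side has mean at most $x^2/2$. Taking $w=\hat w$ and $x=X$ gives $A\ge X^2/2$. Inserting this in (A12) yields
$$(X-\tau)^2\le2\log n-\tau^2+\tau+2=o(\tau^2).$$
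Thus $\mathbb E(m-1)\ge(1-o(1))N\tau$, which proves (a).

*Part (b).* Form $N=rJ$ consecutive blocks of sizes $n_1\le\dots\le n_N$, with $r$ blocks of each size $1,2,4,\dots,2^{J-1}$. Give every asset in block $l$ the column $\gamma e_l\in\mathbb R^N$. Averaging unequal weights within a block preserves the fit and strictly lowers the penalty, since $\lambda$ is strictly decreasing. So every solution is constant on blocks, and it is unique because $R\hat w$ is.

Let $w^\circ$ equal $x_l$ on block $l$, where $x_l-x_{l+1}=p/n_l$, $x_{N+1}=0$, and $p$ is fixed by the budget. Then
$$1=p\sum_l\frac{n_1+\dots+n_l}{n_l}\le2r^2Jp,\qquad\text{so}\qquad\gamma p\ge4\sigma.$$
Averaging $\lambda$ within blocks gives a subgradient of $\rho_\lambda$ at $w^\circ$ of the form $R^\top y$. Set $\mu=Rw^\circ+y$. Then $w^\circ$ solves (2) at $Y=\mu$, and (A1) gives
$$\mathbb E\|R(\hat w-w^\circ)\|^2\le\sigma^2N.$$

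Call block $l$ good if its weight in $\hat w$ differs from $x_l$ by less than $p/(2n_l)$. Good blocks have distinct positive weights. Every other block contributes at least $(\gamma p/2)^2\ge4\sigma^2$ to $\|R(\hat w-w^\circ)\|^2$, so on average at most $N/4$ blocks are not good. Since $N\ge4$,
$$\mathbb E(m-1)\ge3N/4-1\ge N/2.$$
Finally, $K\le(r+k)2^J$ gives $\log_2(2K)\le2J$, and so $\sqrt{(\gamma/\sigma)\log_2(2K)}\le4N$. This is the claim with $1/8$ in place of $1/9$, which leaves room for the reduction. ∎

### A.6. *Proof of corollary 3.1*

For $0<x\le K+1$, put $z(x)=\Phi^{-1}(1-xq/2K)\ge0$ and $W(x)=2K\phi(z(x))/q$. Then $z'=-1/W$ and $W'=z\ge0$. Hence
$$\lambda_j-\lambda_{j+1}\ge\alpha\big(z(j)-z(j+1)\big)\ge\alpha/W(j+1).$$
The Mills ratio bound $\phi(z)\le(1+z)(1-\Phi(z))$, valid for $z\ge0$, gives $W(2)\le2(1+z(1))$. Therefore
$$W(j+1)\le2(1+z(1))+\sum_{i=2}^jz(i)=\alpha(\nu_1+\dots+\nu_j),$$
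which is (5). Since $z(1)\le\sqrt{2\log(2K/q)}$, we have $\rho_\nu(\hat w)\le\nu_1\le\bar\nu$ in the long-only case. Theorem 2.1 gives the stated bound. ∎
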